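\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{xspace}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\mil}{\ensuremath{\mathbf{M}^{\rightarrow}}\xspace}
\newcommand{\lmt}{\ensuremath{\mathbf{LMT}^{\rightarrow}}\xspace}
\newcommand{\lj}{\ensuremath{\mathbf{LJ}^{\rightarrow}}\xspace}
\newcommand{\stS}{\ensuremath{\mathcal{S}}\xspace}
\newcommand{\stR}{\ensuremath{\mathcal{R}}\xspace}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\args}{args}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}

\title{Proof Search Bounds and Counter-model Generation in \lmt
based on Counting and a Corrected Strategy}
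\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{santos2019} give a proof search strategy for \lmt, a sequent calculus
for Minimal Implicational Logic. They state that it terminates, that its proofs
of a formula $\alpha$ have height at most $|\alpha|^3 2^{|\alpha|+1}$, and that
it always yields a proof or a Kripke counter-model. We prove the first two
statements by a short count, which gives the bound $|\alpha|^4$. The third is
false: a legal run of the strategy fails on a tautology. We then keep the rules
of \lmt, correct the last two steps of the strategy, and give a short,
self-contained proof of all three statements for the corrected strategy, with
the bound $|\alpha|^2 2^{|\alpha|/2}$. The corrected strategy is sound and does
not backtrack. It stores a partial counter-model, for whose size we have only
an exponential bound.
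\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Minimal Implicational Logic (\mil) has a single connective, yet recognizing its
tautologies is PSPACE-complete \citep{statman1979}. Bottom-up proof search in
this logic meets two obstacles. A hypothesis may be needed several times, so
the search can loop. A hypothesis may also be the wrong one to use, so the
search may have to undo a choice.

The calculus \lmt of \citet{santos2016,santos2019} is meant to overcome both
within a single search tree. The main result of \citet{santos2019} concerns a
strategy \stS for applying its rules, and has three parts.
\begin{itemize}
\item \textbf{Upper bound} (their Theorem 2). A proof of $\alpha$ generated by
  \stS has height at most
  $|\alpha|\cdot 2^{|\alpha|+1+2\log_2|\alpha|}=|\alpha|^3 2^{|\alpha|+1}$.%
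  \footnote{They call this quantity the size of the proof. Their Theorem 1 and
  their termination proof identify it with the height.
  Corollary~\ref{cor:size} below also deals with the number of sequents.}
\item \textbf{Termination} (their Theorem 3). The search stops on every input.
\item \textbf{Soundness and completeness} (their Propositions 2 and 3). The
  search proves exactly the tautologies, and a failed search yields a
  counter-model.
\end{itemize}
Their argument starts from a bound of Hirokawa on normal Natural Deduction
proofs. It carries that bound through two translations, first to Gentzen's
calculus \lj and then to \lmt. Counter-models are built at the open leaves and
glued together along the tree by an invertibility lemma.

In this work we dispense with all of these steps. The first two parts follow,
for \stS itself, from one paragraph of counting (Theorem~\ref{th:S}). The third
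part cannot be proved as stated. The strategy \stS can fail on a tautology
(Example~\ref{ex:incomplete}), and the rules derive Peirce's formula if restart
is used freely (Example~\ref{ex:unsound}).

We therefore prove the whole result for a corrected strategy \stR over the same
rules, within the original bound (Theorem~\ref{th:main}). The idea is to expand
an implication only when it prevents the current set of hypotheses from being a
world of a counter-model. If no implication does, we record the set as a new
world and restart on the main goal. Each expansion enlarges the set of
hypotheses or closes the branch, and no world is recorded twice. This gives the
bound. The worlds recorded along an open branch, ordered by inclusion, are the
counter-model.

Section~\ref{sec:logic} fixes the notation and Section~\ref{sec:related}
discusses earlier work. Section~\ref{sec:lmt} contains the calculus, the two
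strategies, the proofs and the examples. Section~\ref{sec:conclusion}
concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minimal Implicational Logic}
\label{sec:logic}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Formulas are built from atoms with $\to$, which associates to the right. The
\emph{degree} $|\varphi|$ is the number of occurrences of atoms and arrows in
$\varphi$. Every formula can be written uniquely as
$\varphi=\varphi_1\to\cdots\to\varphi_k\to p$, with $k\ge0$ and $p$ an atom.
Its \emph{head} is $\hd(\varphi)=p$, and its set of \emph{arguments} is
$\args(\varphi)=\{\varphi_1,\ldots,\varphi_k\}$.

A \emph{Kripke model} is a non-empty partially ordered set of worlds, each
forcing a set of atoms, where these sets grow along the order $\preceq$. A
world $u$ forces $\beta\to\gamma$ if every $v\succeq u$ that forces $\beta$
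also forces $\gamma$. We write $\Delta\models\varphi$ if, in every model, every
world forcing all of $\Delta$ forces $\varphi$. A \emph{tautology} is a formula
$\varphi$ with $\emptyset\models\varphi$. Forcing persists along $\preceq$ and
is closed under modus ponens, which gives the following fact.

\begin{observation}
\label{obs:force}
If some $v\succeq u$ forces every member of $\args(\varphi)$ but not
$\hd(\varphi)$, then $u$ does not force $\varphi$.
\end{observation}

From now on $\alpha$ is the input formula, $r=\hd(\alpha)$, and $m$ is the
number of arrows in $\alpha$. Thus $|\alpha|=2m+1$, and $\alpha$ has at most
$m+1$ distinct atoms.

Occurrences of subformulas carry the usual signs. The formula $\alpha$ is
positive. In an occurrence of $\beta\to\gamma$, the formula $\gamma$ has the
sign of the implication and $\beta$ has the opposite sign. Let $N$ be the set
of formulas with a negative occurrence in $\alpha$. Exactly one of the two
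sides of each arrow is negative, so $N$ has at most $m$ members.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}
\label{sec:related}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Most work on this subject treats full Intuitionistic Propositional Logic; see
the survey of \citet{dyckhoff2016}. One way to obtain termination is to change
the left rule for implication so that a weight decreases
\citep{dyckhoff1992,hudelmaier1993}. For such calculi, \citet{pinto1995} and
\citet{svejdar2006} build a counter-model by joining the models obtained from
several failed alternatives. \citet{ferrari2015} retain the subformula property
and obtain termination by evaluating formulas against the current hypotheses.

\citet{corsi2007} also remove backtracking: in their calculus SIC, proof search
terminates and builds a single tree. So single-tree procedures predate \lmt.
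Restart rules are older still, and appear in Gabbay's goal-directed procedures
\citep[see][]{gabbay1991}. None of these results applies directly to the rules
of \lmt, which keep only one stored set of hypotheses for each atom.

Two works are closest to our strategy. \citet{fiorentini2018} build
counter-models from the final worlds towards the root, reusing what has already
been refuted. They also use a saturated database of refuted sequents to steer a
second calculus without backtracking, and Corollary~\ref{cor:size} follows this
idea. The prover intuitR \citep{fiorentini2021}, which refines that of
\citet{claessen2015}, keeps a set of worlds ordered by inclusion and works on
an implication clause that these worlds do not yet justify. Our notion of
defect adapts that test. In intuitR the worlds come from a SAT solver and a
restart follows the learning of a clause, whereas here a restart follows the
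discovery of a world. Lemma~\ref{lem:truth} is a version of the standard truth
lemma for Hintikka collections \citep{fitting1969}.

What we add is that these ideas fit inside one \lmt tree, where the same test
gives both the bound and the counter-model. The resulting proof needs no
auxiliary calculus, clausal form, weight function, invertibility lemma or
joining of models.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Sequent Calculus \lmt}
\label{sec:lmt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We recall the calculus from \citet{santos2019}. A sequent has the form
\[
  \{\Delta'\},\Upsilon_1^{p_1},\ldots,\Upsilon_n^{p_n},\Delta
  \Rightarrow[p_1,\ldots,p_n],\varphi .
\]
Here $\Delta$ holds the current hypotheses, $\Delta'\subseteq\Delta$ holds
those in \emph{focus}, and $\varphi$ is the \emph{goal}. We call the pair
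$(\Delta,\varphi)$ the \emph{task} of the sequent. The $[\,]$-area lists
distinct atoms, and $\Upsilon_i^{p_i}$ consists of the formulas stored under
the label $p_i$. The rules are in Figure~\ref{fig:rules}, where
$\overline\Upsilon$ stands for $\Upsilon_1^{p_1},\ldots,\Upsilon_n^{p_n}$ and
$\bar p$ for $p_1,\ldots,p_n$.

\begin{figure}[ht]
\hrule
\begin{gather*}
\frac{}{\{\Delta',q\},\overline\Upsilon,\Delta\Rightarrow[\bar p],q}
  \ \text{axiom}
\\[2ex]
\frac{\{\Delta',\beta\},\overline\Upsilon,\Delta,\beta\Rightarrow[\bar p],\varphi}
     {\{\Delta'\},\overline\Upsilon,\Delta,\beta\Rightarrow[\bar p],\varphi}
  \ \text{focus}
\qquad
\frac{\{\Delta'\},\overline\Upsilon,\Delta,\beta\Rightarrow[\bar p],\gamma}
     {\{\Delta'\},\overline\Upsilon,\Delta\Rightarrow[\bar p],\beta\to\gamma}
  \ {\to}\text{-right}
\\[2ex]
\frac{\{\Delta'\},\overline\Upsilon,\Delta^q,\Delta\Rightarrow[\bar p,q],\beta
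      \qquad
      \{\Delta'\},\overline\Upsilon,\Delta,\gamma\Rightarrow[\bar p],q}
     {\{\Delta'\},\overline\Upsilon,\Delta\Rightarrow[\bar p],q}
  \ {\to}\text{-left},\ \ \beta\to\gamma\in\Delta'
\\[2ex]
\frac{\{\},\Upsilon_{i+1}^{p_{i+1}},\ldots,\Upsilon_n^{p_n},\Delta^q,
      \Upsilon_1,\ldots,\Upsilon_i\Rightarrow[\bar p\setminus p_i,q],p_i}
     {\{\Delta'\},\overline\Upsilon,\Delta\Rightarrow[\bar p],q}
  \ \text{restart on }p_i
\end{gather*}
\hrule
\caption{The rules of \lmt. The letter $q$ denotes an atom.}
\label{fig:rules}
\end{figure}

The $[\,]$-area admits no repetitions. So when a rule appends an atom $q$ that
is already there, $q$ keeps its place and $\Delta^q$ joins the formulas
labeled $q$. The original presentation uses multisets of formulas.
Multiplicities affect neither the applicability of the rules nor the
strategies, so we write sets.

A \emph{tree for $\alpha$} is grown upwards from
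$\{\}\Rightarrow[\,],\alpha$. The \emph{length} of a branch is its number of
rule applications, and the \emph{height} of a tree is the greatest length of a
branch. A branch that ends in a non-axiom is \emph{open}. A finite tree without
open branches is a \emph{proof}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Two Proof Search Strategies}

The strategy \stS of \citet{santos2019} stops at axioms. At any other sequent
it takes the first of the following steps that is available, and it leaves the
branch open if none is.
\begin{enumerate}
\item If the goal is an implication, apply $\to$-right.
\item Focus on some member of $\Delta\setminus\Delta'$.
\item Apply $\to$-left to the first implication in $\Delta'$ that has not been
  expanded with the current goal since the latest restart on the branch (or
  since the root, if there has been none).
\item Restart on the leftmost atom of the $[\,]$-area on which the branch has
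  not yet restarted.
\end{enumerate}

The corrected strategy rests on one definition.

\begin{definition}
Let $W$ be a family of sets of formulas. We say that $W$ \emph{refutes} a task
$(\Delta,\varphi)$ if some $\Theta\in W$ satisfies
\[
  \Delta\cup\args(\varphi)\subseteq\Theta
  \qquad\text{and}\qquad \hd(\varphi)\notin\Theta .
\]
An implication $\beta\to\gamma\in\Delta$ is a \emph{defect of $\Delta$ over
$W$} if $\gamma\notin\Delta$ and $W\cup\{\Delta\}$ does not refute
$(\Delta,\beta)$.
\end{definition}

In the strategy \stR each branch carries a family $W$, which is empty at the
root and is inherited by premises. The strategy stops at axioms, keeps steps 1
and 2, and replaces the other two steps.
\begin{enumerate}
\item[$3'$.] If $\Delta$ has a defect over $W$, apply $\to$-left to any such
  defect.
\item[$4'$.] Otherwise add $\Delta$ to $W$. If $r\notin\Delta$, stop and leave
  the branch open. If $r\in\Delta$, perform a \emph{return}: restart on the
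  leftmost atom repeatedly, with no other step in between, until the goal is
  $r$.
\end{enumerate}
The returns cut a branch into \emph{rounds}, which are built by steps 1, 2 and
$3'$ alone. Within a round, $\Delta$ and $\Delta'$ can only grow.

\begin{observation}
\label{obs:tree}
Inspection of the rules shows the following for both strategies.
\begin{enumerate}
\item[(i)] Goals occur positively in $\alpha$. All formulas on the left,
  labeled or not, belong to $N$.
\item[(ii)] A branch starts with at most $m$ applications of $\to$-right. Every
  later one decomposes the goal $\beta$ of a left premise of $\to$-left. Since
  $\beta$ has fewer than $m$ arrows, an application of $\to$-left and the
  applications of $\to$-right directly above it take at most $m$ steps
  together.
\item[(iii)] If a sequent is not an axiom and steps 1 and 2 are unavailable,
  then $\Delta'=\Delta$ and the goal is an atom $q\notin\Delta$.
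\end{enumerate}
\end{observation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Upper Bounds and Termination}

We begin with the original strategy. Since
$|\alpha|^4<|\alpha|^3 2^{|\alpha|+1}$, the next statement contains Theorems 2
and 3 of \citet{santos2019}.

\begin{theorem}
\label{th:S}
On every formula $\alpha$, every run of \stS terminates with a tree of height
at most $|\alpha|^4$.
\end{theorem}

\begin{proof}
A branch restarts at most once on each atom. So it has at most $m+1$ restarts,
and they cut it into at most $m+2$ segments. In a segment, each member of $N$
is focused at most once and is expanded at most once with each atomic goal.
This allows at most $m$ applications of focus and $m(m+1)$ of $\to$-left. By
Observation~\ref{obs:tree}(ii), the length of the branch is at most
\[
  m+(m+1)+(m+2)\bigl(m+m^2(m+1)\bigr)\le(m+1)^4\le|\alpha|^4 .
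\]
Each rule has at most two premises, so the tree is finite.
\end{proof}

For \stR we need one lemma on returns and one on rounds.

\begin{lemma}
\label{lem:return}
Every return can be carried out, takes at most $m+1$ restarts, and meets no
axiom. It ends in a task $(\Delta_0,r)$ that occurred in the preceding round.
\end{lemma}

\begin{proof}
We argue by induction along the branch, showing also that each round begins
with $r$ outside the $[\,]$-area. This is true of the first round.

The first atomic goal of a round is $r$. If the round is followed by a return,
its last goal is not $r$, because that goal lies outside $\Delta$ while
$r\in\Delta$. So the round passed at least once from a task $(\Delta_0,r)$ to a
left premise of $\to$-left, storing $\Delta_0$ under the label $r$. Take the
last such task. As $\Delta$ only grows within the round, the set labeled $r$ at
the end of the round is exactly $\Delta_0$.

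Until $r$ is leftmost, each restart moves $r$ one place to the left, leaves its
set untouched, and produces a goal other than $r$. The next restart produces
the task $(\Delta_0,r)$ and removes $r$ from the $[\,]$-area. The area holds at
most $m+1$ atoms, which bounds the number of restarts. The premise of a restart
has nothing in focus, so it is not an axiom.
\end{proof}

\begin{lemma}
\label{lem:round}
In a tree for $\alpha$, consider a round built over any fixed family $W$.
\begin{enumerate}
\item[(a)] The round has at most $m$ applications of $\to$-left, and its length
  is at most $m^2+2m$.
\item[(b)] If $W$ does not refute the first task of the round, and the round
  reaches step $4'$ with hypotheses $\Delta$, then $\Delta\notin W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\to$-left be applied to a defect $\beta\to\gamma$ of $\Delta$. The
right premise gains the new hypothesis $\gamma$. The left premise leads by
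$\to$-right to the task $(\Delta\cup\args(\beta),\hd(\beta))$. Now $\{\Delta\}$
does not refute $(\Delta,\beta)$. So either this task has a new hypothesis, or
$\hd(\beta)\in\Delta=\Delta'$ and we have reached an axiom. Hence the sets
$\Delta$ at successive applications of $\to$-left form a strictly increasing
chain of non-empty subsets of $N$, and there are at most $m$ of them. There are
also at most $m$ applications of focus. Observation~\ref{obs:tree}(ii) gives
the length.

(b) Being unrefuted by $W$ passes from each task of the round to the next.
Indeed, focus and $\to$-right change neither $\Delta\cup\args(\varphi)$ nor
$\hd(\varphi)$. A right premise of $\to$-left only enlarges $\Delta$. A left
premise is unrefuted by the definition of a defect. The last task is
$(\Delta,q)$ with $q$ an atom outside $\Delta$, and $W$ would refute it if
$\Delta$ belonged to $W$.
\end{proof}

\begin{theorem}
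\label{th:R}
On every formula $\alpha$, every run of \stR terminates with a tree of height
at most $(m^2+3m+1)\,2^m\le|\alpha|^2 2^{|\alpha|/2}$.
\end{theorem}

\begin{proof}
When a round begins, every member of $W$ contains $r$, since otherwise the
branch would have stopped. The first goal of the round has head $r$, so $W$
does not refute the first task. By Lemma~\ref{lem:round}(b), each return is
therefore preceded by the addition to $W$ of a new non-empty subset of $N$. So
a branch has at most $2^m-1$ returns and at most $2^m$ rounds. A round and its
return take at most $(m^2+2m)+(m+1)$ steps.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Soundness}

\begin{proposition}
\label{prop:sound}
If $\alpha$ is not a tautology, every tree for $\alpha$ built by \stR has an
open branch.
\end{proposition}

\begin{proof}
Call a task $(\Delta,\varphi)$ \emph{valid} if $\Delta\models\varphi$. The task
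of an axiom is valid. For focus, $\to$-right and $\to$-left, valid tasks in the
premises give a valid task in the conclusion; for $\to$-left this is modus
ponens with $\beta\to\gamma\in\Delta$.

The task at the root is invalid. Walk upwards from it, choosing within each
round a premise whose task is invalid. By Lemma~\ref{lem:return}, a return
meets no axiom and ends in a task of the preceding round, which is again
invalid. So the walk never reaches an axiom, and by Theorem~\ref{th:R} it ends.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Completeness}

\begin{definition}
A family $W$ is \emph{saturated} if none of its members has a defect over $W$.
We regard a non-empty family as a Kripke model: its members are the worlds, the
order is inclusion, and a world forces exactly the atoms that belong to it.
\end{definition}

Enlarging $W$ creates no new defects of a given set. So if $W$ is saturated and
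$\Delta$ has no defect over $W$, then $W\cup\{\Delta\}$ is saturated. In
particular, the family carried by a branch of \stR is always saturated.

\begin{lemma}
\label{lem:truth}
In a saturated family $W$, every world forces every formula that belongs to it.
\end{lemma}

\begin{proof}
We use induction on the degree of the formula, for all worlds at once. For
atoms the claim holds by definition. Let $\beta\to\gamma$ belong to some world,
and let $\Delta\in W$ include that world. We show that $\Delta$ forces $\gamma$
or does not force $\beta$.

The implication belongs to $\Delta$ and is not a defect of it. If
$\gamma\in\Delta$, then $\Delta$ forces $\gamma$ by induction. Otherwise some
world $\Theta\supseteq\Delta$ includes $\args(\beta)$ and omits $\hd(\beta)$.
By induction $\Theta$ forces every member of $\args(\beta)$, so $\Delta$ does
not force $\beta$, by Observation~\ref{obs:force}.
\end{proof}

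\begin{proposition}
\label{prop:complete}
The family $W$ at the end of any open branch built by \stR is a counter-model
for $\alpha$.
\end{proposition}

\begin{proof}
The first applications of $\to$-right put $\args(\alpha)$ among the hypotheses.
These formulas remain there during a round, and by Lemma~\ref{lem:return} they
are there again after each return. So the last set added to $W$ includes
$\args(\alpha)$. It omits $r$, because the branch stopped. By
Lemma~\ref{lem:truth} and Observation~\ref{obs:force}, this world does not
force $\alpha$.
\end{proof}

Theorem~\ref{th:R} and Propositions~\ref{prop:sound} and~\ref{prop:complete}
together give the full result.

\begin{theorem}
\label{th:main}
For every formula $\alpha$ of \mil, and whatever choices are made in steps $2$
and $3'$, the strategy \stR terminates with an \lmt tree of height at most
\[
  |\alpha|^2\,2^{|\alpha|/2}\;<\;|\alpha|\cdot2^{|\alpha|+1+2\log_2|\alpha|}.
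\]
The tree is a proof if and only if $\alpha$ is a tautology. Each open branch
carries a Kripke counter-model for $\alpha$ with at most $2^{(|\alpha|-1)/2}$
worlds.\qed
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The Size of Proofs in \mil}

The original argument begins with the height bound $|\alpha|\,2^{|\alpha|+1}$
for cut-free proofs in \lj. We have not used it, and our lemmas give a sharper
one.

\begin{corollary}
\label{cor:size}
Every tautology $\alpha$ with $m$ arrows has an \lmt proof without restart, of
height at most $m^2+2m$ and with at most $(m+1)^2\,2^m$ sequents.
\end{corollary}

\begin{proof}
The empty family is saturated, so there is a maximal saturated family $W$ of
subsets of $N$. By Lemma~\ref{lem:truth} and Observation~\ref{obs:force}, $W$
does not refute $(\emptyset,\alpha)$. Run steps 1, 2 and $3'$ from the root
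over this $W$. A branch reaching step $4'$ would give a larger saturated
family, by Lemma~\ref{lem:round}(b). So every branch closes in its first round.
By Lemma~\ref{lem:round}(a) there are at most $2^m$ branches, each of length at
most $m^2+2m$.
\end{proof}

Replacing each sequent by its task and deleting the focus steps turns this
proof into a cut-free \lj proof with the same bounds. We claim no novelty for
the quadratic order of the height; compare \citet{ferrari2015} and
\citet{fiorentini2018}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Examples}

The first two examples show why a correction is needed. We omit the focus area
and the focus steps.

\begin{example}[\stS is incomplete]
\label{ex:incomplete}
Consider the tautology $(A\to A)\to(B\to C)\to B\to C$. Put
$\Gamma=\{A\to A,\,B\to C,\,B\}$ and $\Sigma=\Gamma\cup\{C\}$. Run \stS with
the hypotheses always focused and tried in the order written. Follow the left
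premise whenever $A\to A$ is expanded, and the right premise whenever $B\to C$
is. After the initial applications of $\to$-right, this branch consists of
three segments.
\[
\begin{array}{l|l|l}
\text{first sequent}&\text{last sequent}&\text{next step}\\ \hline
\Gamma\Rightarrow[\,],C
 &\Gamma^C,\Gamma^A,\Sigma\Rightarrow[C,A],A&\text{restart on }C\\
\Sigma^A,\Gamma\Rightarrow[A],C
 &\Sigma^A,\Gamma^C,\Sigma\Rightarrow[A,C],A&\text{restart on }A\\
\Gamma^C,\Sigma^A,\Sigma\Rightarrow[C,A],A
 &\Gamma^C,\Sigma^A,\Sigma\Rightarrow[C,A],A&\text{none}
\end{array}
\]
Each of the first two segments expands $A\to A$ with goal $C$, and then both
implications with goal $A$. The third expands both with goal $A$. The branch is
open, and $B\to C$ has never been expanded with goal $C$. Allowing further
leftmost restarts up to a height limit does not help, since the next one leads
back to the second row.
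\end{example}

\begin{example}[Unrestricted restart is unsound]
\label{ex:unsound}
Let $\delta=(A\to B)\to A$, so that $\delta\to A$ is Peirce's formula. The
following sequents are listed from the root upwards, each with the rules that
lead to it.
\[
\begin{array}{r@{\;\Rightarrow\;}l@{\qquad}l}
 &[\,],\delta\to A&\\
\delta&[\,],A&{\to}\text{-right}\\
\delta^A,\delta,A&[A],B&{\to}\text{-left (left premise), }{\to}\text{-right}\\
\delta^B,A^B,\delta&[B],A&\text{restart on }A\\
\delta^B,A^B,\delta^A,\delta,A&[B,A],B
 &{\to}\text{-left (left premise), }{\to}\text{-right}\\
\delta^B,A^B,\delta,A&[B],A&\text{restart on }A,\text{ with }i=2
\end{array}
\]
The last sequent and both omitted right premises have the task
$(\{\delta,A\},A)$, so they close after a focus step. Thus the rules derive
$\delta\to A$. The last restart has released the hypothesis $A$, stored for the
goal $B$, into an attempt to prove $A$. This derivation is not a run of \stS,
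but it shows that soundness can only hold under some restriction on restarts.
\end{example}

\begin{example}[Counter-models produced by \stR]
On Peirce's formula, the first round expands $\delta$. The right premise
closes. The left premise leads to the task $(\{\delta,A\},B)$, where there is
no defect. The branch records $\{\delta,A\}$ and returns to $(\{\delta\},A)$.
Now $\delta$ is no longer a defect, so the branch records $\{\delta\}$ and
stops. We obtain the usual two-world counter-model
$\{\delta\}\subset\{\delta,A\}$.

For a model that branches, take $((A\to B)\to C)\to((B\to A)\to C)\to C$, an
implicational form of Dummett's formula, and let $\Gamma$ be its set of
arguments. Expanding $(A\to B)\to C$ first, an open branch records
$\Gamma\cup\{A,C\}$, then $\Gamma\cup\{B,C\}$, and finally $\Gamma$. This is a
root with two incomparable successors, read from a single branch of the tree.
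\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The upper bound and the termination theorem of \citet{santos2019} follow by
counting the steps that their strategy allows. Their completeness claim fails
for that strategy. With two steps corrected, the same rules give a sound,
complete and terminating search within their bound, and the proof takes three
short lemmas. We leave two questions.

\begin{itemize}
\item \textbf{Memory.} The strategy \stR has no height cutoff and does not cut
  branches at repeated sequents. It does consult the family $W$, which takes
  the place of the record of expansions kept by \stS, and our bound on the size
  of $W$ is exponential. Can the same rules and the same height bound be
  achieved, without backtracking, by a strategy that keeps only a polynomial
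  record and spends polynomial time on each step?
\item \textbf{Height.} A sound and complete deterministic strategy with
  polynomial height and polynomial-time steps would make open branches into NP
  certificates for non-tautologies. By \citet{statman1979}, this would give
  $\mathrm{NP}=\mathrm{PSPACE}$. How far can the factor $2^{|\alpha|/2}$ be
  lowered?
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Claessen and Ros\'en(2015)]{claessen2015}
Claessen, K. and Ros\'en, D. (2015).
SAT modulo intuitionistic implications.
In \emph{LPAR-20}, LNCS 9450, pages 622--637. Springer.

\bibitem[Corsi and Tassi(2007)]{corsi2007}
Corsi, G. and Tassi, G. (2007).
Intuitionistic logic freed of all metarules.
\emph{Journal of Symbolic Logic}, 72(4):1204--1218.

\bibitem[Dyckhoff(1992)]{dyckhoff1992}
Dyckhoff, R. (1992).
Contraction-free sequent calculi for intuitionistic logic.
\emph{Journal of Symbolic Logic}, 57(3):795--807.

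\bibitem[Dyckhoff(2016)]{dyckhoff2016}
Dyckhoff, R. (2016).
Intuitionistic decision procedures since Gentzen.
In \emph{Advances in Proof Theory}, pages 245--267. Birkh\"auser.

\bibitem[Ferrari et~al.(2015)]{ferrari2015}
Ferrari, M., Fiorentini, C., and Fiorino, G. (2015).
An evaluation-driven decision procedure for G3i.
\emph{ACM Transactions on Computational Logic}, 16(1).

\bibitem[Fiorentini(2021)]{fiorentini2021}
Fiorentini, C. (2021).
Efficient SAT-based proof search in intuitionistic propositional logic.
In \emph{Automated Deduction -- CADE 28}, pages 217--233. Springer.

\bibitem[Fiorentini and Ferrari(2018)]{fiorentini2018}
Fiorentini, C. and Ferrari, M. (2018).
Duality between unprovability and provability in forward proof-search for
Intuitionistic Propositional Logic. arXiv:1804.06689.

\bibitem[Fitting(1969)]{fitting1969}
Fitting, M. (1969).
\emph{Intuitionistic Logic, Model Theory and Forcing}. North-Holland.

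\bibitem[Gabbay(1991)]{gabbay1991}
Gabbay, D.~M. (1991).
Algorithmic proof with diminishing resources, Part 1.
In \emph{Computer Science Logic (CSL '90)}, LNCS 533. Springer.

\bibitem[Hudelmaier(1993)]{hudelmaier1993}
Hudelmaier, J. (1993).
An $O(n\log n)$-space decision procedure for intuitionistic propositional
logic. \emph{Journal of Logic and Computation}, 3(1):63--75.

\bibitem[Pinto and Dyckhoff(1995)]{pinto1995}
Pinto, L. and Dyckhoff, R. (1995).
Loop-free construction of counter-models for intuitionistic propositional
logic. In \emph{Symposia Gaussiana, Conference A}, pages 225--232. de Gruyter.

\bibitem[Santos et~al.(2016)]{santos2016}
Santos, J.~de~B., Vieira, B.~L., and Haeusler, E.~H. (2016).
A unified procedure for provability and counter-model generation in minimal
implicational logic.
\emph{Electronic Notes in Theoretical Computer Science}, 324:165--179.

\bibitem[Santos et~al.(2019)]{santos2019}
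Santos, J.~de~B., Vieira, B.~L., and Haeusler, E.~H. (2019).
A sequent calculus proof search procedure and counter-model generation based on
natural deduction bounds. arXiv:1905.02059.

\bibitem[Statman(1979)]{statman1979}
Statman, R. (1979).
Intuitionistic propositional logic is polynomial-space complete.
\emph{Theoretical Computer Science}, 9(1):67--72.

\bibitem[\v{S}vejdar(2006)]{svejdar2006}
\v{S}vejdar, V. (2006).
On sequent calculi for intuitionistic propositional logic.
\emph{Commentationes Mathematicae Universitatis Carolinae}, 47(1):159--173.

\end{thebibliography}

\end{document}
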